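\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\Kv}{\mathsf{Kv}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\hC}{\widehat{\mathsf{C}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\La}{\mathbf{L}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\SEP}{\mathsf{SSEP}}
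\newcommand{\DSEP}{\mathsf{SDSEP}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\hit}{\mathit{hit}}
\newcommand{\aux}{\mathit{aux}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\lin}{\mathit{in}}
\newcommand{\lout}{\mathit{out}}
\newcommand{\rd}{\mathit{read}}

\title{Common Knowledge and \textit{De Re} Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a complete finitary axiomatization, over S5 models, of a logic with
assignment operators and common knowledge in which a variable never passes
from one agent's modality to another's. The logic is closed under
\textit{de dicto} event models and under public and private announcements of
values. We then classify the \textit{de re} updates of Cohen, Tang and Wang
that are given by finite S5 event models, without factual change, whose
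preconditions are Boolean combinations of equalities and variable-free atoms.
With at least two agents, add a decidable set of such updates to the logic of
knowing that, knowing what, equality, public announcement and common
knowledge. If, up to equivalence and case distinction, every precondition
requires every stored value to have a name, the result translates into the
axiomatized logic. Otherwise validity is $\Pi^1_1$-complete. It is decidable
on which side a given update lies.
\end{abstract}

\section{Introduction}

Much of what communication achieves is a change in common knowledge. A central
result of dynamic epistemic logic (DEL) is that such changes can be
axiomatized: the logic of finite event models with common knowledge has a
complete proof system \cite{BMS}, and a suitable static language pre-encodes
all of these updates \cite{LCC}. This result concerns the communication of
\textit{propositions}. Agents also communicate \textit{values}, such as
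passwords and keys.

\subsection{\textit{De re} updates and common knowledge}

Plaza's formula $\Kv_i a$ says that agent $i$ knows the value of the name $a$
\cite{Plaza}. Its interaction with public announcements was axiomatized by
Wang and Fan \cite{WF13,WF14}, and public announcements of values were studied
in \cite{Baltag16,vEGW}. Building on \cite{WS}, Cohen, Tang and Wang
\cite{CTW} found a uniform treatment: store some values in variables by
assignment operators, then execute an event model whose preconditions mention
these variables. For instance, $[x:=c][!x\approx c]$ announces the value of
$c$. They ask whether the success of DEL can be repeated for such
\textit{de re} updates, and they give reduction axioms. They leave common
knowledge open, and they suspect that private announcements of values lie
beyond their event models. This leads to our question: \textbf{which
\textit{de re} updates can be axiomatized together with common knowledge?}

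The closest axiomatizations that we know of are listed below.
\begin{center}
\begin{tabular}{l|l|c}
 & data communicated & common knowledge\\ \hline
\cite{BMS,LCC} & propositions only & yes\\
\cite{Baltag16} & chosen values, publicly & no\\
\cite{CTW} & stored values, by finite event models & no\\
\cite{BS25} & all that a source knows, semi-publicly & yes\\
\cite{BS26} & all that a source knows, also privately & no\\
this paper & chosen values, publicly or privately & yes
\end{tabular}
\end{center}
The logics of Baltag and Smets \cite{BS25,BS26} also have distributed
knowledge and factual change, which we do not treat. In the other direction,
first-order common knowledge logic is not recursively axiomatizable
\cite{Wolter}. Its monodic fragment is axiomatizable, but not once equality is
added \cite{SWZ}; see \cite{AHKMW} for related results on non-rigid names.
Equality and non-rigid names are exactly what a logic of knowing values needs.

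\subsection{Keeping the stored values named}

The dividing line turns out to be simple. Call an update \textit{anchored} if
each precondition implies that each stored value is the value of one of
finitely many names. Announcing ``this number is the password of $c$ or of
$d$'' is anchored. Announcing ``this number is not the password of $d$'' is
not.

An anchored update can carry a value along an arbitrarily long path, but only
boundedly many values can pass through any single world. We can therefore
build models by gluing equivalence classes in a tree, although each class may
encode an arbitrary first-order structure. If an update really remembers an
unnamed value, then unboundedly many values can pass through one world. The
sizes of neighbouring classes can then be compared, and common knowledge can
say that these sizes are finite.

Our results, all over S5 models, are the following.
\begin{itemize}
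\item We completely axiomatize a \textit{separated} language with assignments
and a generalized common knowledge operator (Theorem~\ref{thm.static}).
\item This language pre-encodes the anchored updates whose preconditions
belong to it, including both password scenarios of \cite{CTW}. It also
pre-encodes private announcements of values. This gives a complete dynamic
logic (Theorem~\ref{thm.dynamic} and Proposition~\ref{prop.anchored}).
\item With at least two agents, this is optimal for the updates of \cite{CTW}
with S5 event models, no factual change, and preconditions that are Boolean
combinations of equalities and variable-free atoms. Either such an update is a
case distinction of anchored ones, or adding it to public announcement logic
with equality, $\Kv$ and common knowledge makes validity $\Pi^1_1$-complete.
The alternative is decidable (Theorem~\ref{thm.main}).
\end{itemize}

The proofs use several familiar tools: witnesses for names \cite{WS}, gluing
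as for fusions of modal logics \cite{KW}, the Kozen--Parikh induction argument
\cite{KP}, modalities indexed by automata \cite{KvB,LCC}, conditions on the
arrows of event models \cite{KR}, and a test in the style of action emulation
\cite{vERS}. Simulating counters by sets of domain elements is known from
first-order temporal logic \cite{DFL,LP}. The new ingredients are an
alternation condition, which makes gluing compatible with common knowledge,
and a way to recover an assignment operator from any update that fails the
test.

\paragraph{Structure of the paper} Section~\ref{sec.static} axiomatizes the
static logic and Section~\ref{sec.dyn} adds updates. Section~\ref{sec.boundary}
proves the dichotomy. Section~\ref{sec.future} lists open questions.

\section{Epistemic logic with assignments and common knowledge}\label{sec.static}

\subsection{Language and semantics}

Fix a finite set $\Ag$ of agents and countably infinitely many variables,
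names, and predicate symbols of each arity. Nullary predicates are
\textit{letters}. A \textit{term} is a variable or a name.

We use the models of \cite{CTW}. A \textit{Kripke model} $\M$ has a set of
worlds, a domain $D$, and a relation $R_i$ on worlds for each agent. At each
world $w$ it gives each name $a$ a value $a(w)\in D$ and each predicate an
extension over $D$. It is \textit{epistemic} if every $R_i$ is an equivalence
relation. Unless stated otherwise, validity, satisfiability and equivalence
refer to epistemic models.

Formulas are evaluated at a world $w$ under an assignment $\sigma$ of elements
of $D$ to variables. The symbol $\approx$ is identity and $\K_i$ is the box of
$R_i$, with dual $\hK_i$. The formula $[x:=t]\alpha$ holds iff $\alpha$ holds
after $\sigma(x)$ is reset to the value of $t$ at $w$. The operator binds $x$
in $\alpha$. We write $[\vec x:=\vec a]$ for a sequence of assignments to
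distinct variables, and $\Kv_i a$ for $[x:=a]\K_i\,x\approx a$.

\begin{definition}[Separated language]
The following notions are defined by simultaneous induction.
\begin{itemize}
\item For each agent $i$, the set $\La_i$ is given by
\[
\alpha::= t\approx t\mid P\vec t\mid\neg\alpha\mid(\alpha\land\alpha)\mid
\K_i\alpha\mid[x:=t]\alpha\mid\phi,
\]
where $\phi$ is a sentence.
\item A \textit{step} of agent $i$ is a triple $s=(i,\vec x:=\vec a,\theta)$,
where $\vec a$ are names and $\theta\in\La_i$ has its free variables among
$\vec x$.
\item A \textit{network} $\A=\lr{Q,T,\lambda}$ has a finite set $Q$ of states,
a finite set $T$ of transitions $(q,s,q')$ labelled by steps, and a sentence
$\lambda(q)$ for each state. It must be \textit{alternating}: if $(q,s,q')$
and $(q',s',q'')$ are transitions, then $s$ and $s'$ belong to different
agents.
\item A (separated) \textit{sentence} is a member of some $\La_i$ without free
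variables, or an expression $\CK^\A_q$ with $q$ a state of a network $\A$.
\end{itemize}
For a step $s$ as above, $[s]\alpha$ abbreviates
$[\vec x:=\vec a]\K_i(\theta\to\alpha)$, and $\lr{s}$ is $\neg[s]\neg$.
\end{definition}

Thus agents can be nested freely, but a variable cannot cross from one agent's
modality to another's. For example, $\K_1\Kv_2a$ is a sentence and
$[x:=a]\K_1\K_2Px$ is not.

\begin{definition}[Semantics]
For $s=(i,\vec x:=\vec a,\theta)$, write $w\to_s v$ if $wR_iv$ and $\theta$
holds at $v$ when $\vec x$ is assigned $\vec a(w)$. The sentence $\CK^\A_q$
holds at $w$ iff $\lambda(q_n)$ holds at $w_n$ for every sequence
$(q,w)=(q_0,w_0),\dots,(q_n,w_n)$, $n\ge0$, such that for each $l<n$ there is a
transition $(q_l,s,q_{l+1})$ with $w_l\to_s w_{l+1}$.
\end{definition}

\begin{example}
Call $(i,\emptyset,\top)$ the \textit{plain} step of $i$ and
$(i,\emptyset,\bot)$ the \textit{empty} step. For a group $G$, take a state
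for each member of $G$ and an initial state, all labelled $\phi$. Put the
plain step of $j\in G$ from every other state to state $j$. At the initial
state this defines a sentence $\CK_G\phi$. When the $R_i$ are transitive,
consecutive steps of one agent can be merged, so $\CK_G\phi$ is ordinary
common knowledge. Commonly knowing the value of $a$ is expressed by
$\CK_G\bigwedge_{i\in G}\Kv_ia$.
\end{example}

A \textit{bisimulation} between models with the same domain is a relation that
satisfies the usual forth and back conditions and links only worlds that
interpret all names and predicates alike. By the usual induction, linked worlds
satisfy the same formulas under the same assignment. Bisimulations lift to
product updates, so this also holds for the dynamic languages below.

\subsection{Axiomatization}

The system $\SEP$ consists of the system $\mathsf{SBELAS5}$ of \cite{CTW},
recalled in the upper part of the table, together with \texttt{FIX} and
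\texttt{IND}. Every line of a derivation must belong to some $\La_i$.
\begin{center}
\begin{tabular}{ll}\hline
\texttt{S5} & tautologies, modus ponens, S5 axioms and necessitation for $\K_i$\\
\texttt{EQ} & reflexivity, symmetry and transitivity of $\approx$\\
\texttt{SUBP} & $\vec t\approx\vec t'\to(P\vec t\lra P\vec t')$\\
\texttt{SUBAS} & $t\approx t'\to([x:=t]\alpha\lra[x:=t']\alpha)$\\
\texttt{RIGID} & $x\approx y\to\K_i\,x\approx y$ \quad and \quad
 $x\not\approx y\to\K_i\,x\not\approx y$\\
\texttt{KAS} & $[x:=t](\alpha\to\beta)\to([x:=t]\alpha\to[x:=t]\beta)$\\
\texttt{DETAS}, \texttt{DAS} & $\neg[x:=t]\neg\alpha\to[x:=t]\alpha$ \quad and
 \quad $\neg[x:=t]\bot$\\
\texttt{EFAS} & $[x:=t]\,x\approx t$\\
\texttt{SUB2AS} & $\alpha[y/x]\to[x:=y]\alpha$, if the substitution is admissible\\
\texttt{NECAS} & from $\alpha\to\beta$ infer $\alpha\to[x:=t]\beta$, if $x$ is
 not free in $\alpha$\\ \hline
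\texttt{FIX} & $\CK^\A_q\lra\lambda(q)\land\bigwedge_{(q,s,q')\in T}[s]\CK^\A_{q'}$\\
\texttt{IND} & from $\chi_q\to\lambda(q)\land\bigwedge_{(q,s,q')\in T}[s]\chi_{q'}$
 for all $q\in Q$,\\
 & infer $\chi_q\to\CK^\A_q$, where the $\chi_q$ are sentences\\ \hline
\end{tabular}
\end{center}
A substitution is admissible if it captures no variable. Each $[x:=t]$ is a
normal modality, and hence so is each $[s]$ on sentences. Applying
\texttt{SUB2AS} to $\alpha$ and $\neg\alpha$ and using \texttt{DAS} and
\texttt{SUBAS}, we get for admissible substitutions
\begin{equation}\label{eq.sub}
\vdash y\approx t\to([x:=t]\alpha\lra\alpha[y/x]).
\end{equation}

We first describe a single equivalence class. An \textit{$i$-cluster} is a
countable family $(\Gamma_n)$ of maximal consistent subsets of $\La_i$, called
its \textit{members}, such that:
\begin{enumerate}
\item[(a)] $\K_i\alpha\in\Gamma_n$ iff $\alpha$ belongs to every member;
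\item[(b)] for each $n$ and each term $t$, infinitely many variables $y$
satisfy $y\approx t\in\Gamma_n$.
\end{enumerate}

\begin{lemma}\label{lem.cluster}
For every agent $i$ and consistent sentence $\chi$ there is an $i$-cluster
with $\chi\in\Gamma_0$.
\end{lemma}
\begin{proof}
Call a finite list $(\beta_0,\dots,\beta_r)$ in $\La_i$ \textit{coherent} if
$B=\bigwedge_n\hK_i\beta_n$ is consistent. The list $(\chi)$ is coherent. In S5
we have $\vdash B\to\K_iB$, so in a coherent list each $B\land\beta_n$ is
consistent. Moreover, if $B\land\beta_n\land\alpha$ is consistent, then by the
T axiom the list stays coherent when $\alpha$ is conjoined to $\beta_n$. Hence
each of the following can be done while preserving coherence.
\begin{itemize}
\item Conjoin one of $\alpha$ and $\neg\alpha$ to $\beta_n$.
\item Conjoin $y\approx t$ to $\beta_n$, for a fresh variable $y$. Otherwise
$\vdash B\land\beta_n\to y\not\approx t$. Then \texttt{NECAS} gives
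$\vdash B\land\beta_n\to[y:=t]\,y\not\approx t$, and $B\land\beta_n$ is
inconsistent by \texttt{EFAS} and \texttt{DAS}.
\item If $\neg\K_i\alpha$ is a conjunct of $\beta_n$, append $\neg\alpha$ to
the list. This is possible since then $\vdash B\to\hK_i\neg\alpha$.
\end{itemize}
Perform all these tasks in a fair order, each infinitely often, and let
$\Gamma_n$ be the set of conjuncts accumulated at position $n$. Each
$\Gamma_n$ is maximal consistent. Condition (b) and the right-to-left half of
(a) hold by construction. The other half holds because
$\hK_i\K_i\alpha\land\hK_i\neg\alpha$ is inconsistent.
\end{proof}

\begin{theorem}\label{thm.static}
A separated sentence is valid over epistemic models iff it is provable in
$\SEP$.
\end{theorem}
\begin{proof}
Soundness of the upper part of the table is as in \cite{CTW}. \texttt{FIX}
unfolds the semantics, and \texttt{IND} is induction on the length of paths.

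For completeness let $\phi_0$ be consistent. Count among the subformulas of
$\CK^\A_q$ all $\CK^\A_{q'}$, all labels $\lambda(q')$, and the formulas
$\theta$ in the steps of $\A$. Let $\Sigma$ be the finite set consisting of the
subformulas of $\phi_0$ that are sentences, the sentences $[s]\CK^\A_{q'}$ for
transitions $(q,s,q')$ of its networks, and all atomic sentences over its
names and predicates, including equalities. A \textit{type} is a consistent
conjunction that contains, for each member of $\Sigma$, either it or its
negation. Each member of a cluster contains exactly one type.

\begin{claim}\label{cl.chain}
If $\neg\CK^\A_{q_1}$ is a conjunct of a type $\Delta_1$, there is a sequence
$(q_1,\Delta_1),\dots,(q_r,\Delta_r)$ of states and types, with transitions
$(q_l,s_l,q_{l+1})$, such that each $\Delta_l\land\lr{s_l}\Delta_{l+1}$ is
consistent and $\neg\lambda(q_r)$ is a conjunct of $\Delta_r$.
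\end{claim}
Call $(q,\Delta)$ \textit{safe} if no such sequence starts there, and let
$\chi_q$ be the disjunction of the $\Delta$ with $(q,\Delta)$ safe. Then
$\vdash\chi_q\to\lambda(q)$. If $(q,s,q')$ is a transition, $(q,\Delta)$ is
safe and $(q',\Delta')$ is not, then $\vdash\Delta\to[s]\neg\Delta'$. The
disjunction of all types is provable, so $\vdash\chi_q\to[s]\chi_{q'}$. Now
\texttt{IND} gives $\vdash\chi_q\to\CK^\A_q$. Hence $(q_1,\Delta_1)$ is not
safe, as claimed.

\medskip\noindent\textit{The model.}
A \textit{tag} is a consistent sentence that provably implies a type. Every
world will carry a tag, and so a type. Start with one world, whose tag is a
type containing $\phi_0$. Whenever a world $w$ with tag $\chi$ lies in no
$i$-block yet, \textit{attach} an $i$-block at $w$ as follows. Take an
$i$-cluster $(\Gamma_n)$ with $\chi\in\Gamma_0$ and place $w$ on $\Gamma_0$.
For every $n$ and \textit{every} tag $\chi'$ implying the type in $\Gamma_n$,
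place a new world with tag $\chi'$ on $\Gamma_n$. The block consists of $w$ and
these new worlds. After $\omega$ stages, in a fair order, each world lies in
exactly one $i$-block for each $i$. Let these blocks be the classes of $R_i$.

In a block $B$, the relation $y\approx y'\in\Gamma_n$ is an equivalence on
variables. It is independent of $n$ by \texttt{RIGID} and (a). Its classes are
the \textit{objects} of $B$, and $\sigma_B$ sends each variable to its class.
At a world on $\Gamma_n$, a name $a$ of $\phi_0$ denotes the class of any $y$
with $y\approx a\in\Gamma_n$. If $B$ is attached at a world $w$ that already
lies in a block, identify the values of these names on $\Gamma_0$ with the
values they already have at $w$. This is a bijective identification, since the
type decides the equalities between names. All other objects of $B$ are new.
The domain is the set of all objects of all blocks.

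A predicate $P$ of $\phi_0$ holds at $w$ of exactly the tuples
$\sigma_B(\vec y)$ such that $w$ lies in $B$ on a member containing $P\vec y$.
Of two blocks through $w$, the later was attached at $w$. So they share only
the values of names at $w$, and on these values the type of $w$ decides $P$.
By \texttt{SUBP}, the extension of $P$ at $w$ therefore agrees with each block
through $w$ on that block's objects. Other symbols are interpreted arbitrarily.
This defines an epistemic model $\M$.

A \textit{variant} is obtained from a subformula of $\phi_0$ by admissible
substitutions of variables for free variables. A variant without free variables
belongs to $\Sigma$.

\begin{claim}
If $w$ lies on $\Gamma$ in an $i$-block $B$ and $\alpha\in\La_i$ is a variant,
then $\M,w,\sigma_B\vDash\alpha$ iff $\alpha\in\Gamma$.
\end{claim}
We use induction on the size of $\alpha$, for all blocks at once, where
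$\CK^\A_q$ is larger than the labels and step formulas of $\A$. If $\alpha$ is
a sentence, neither side depends on which block through $w$ we use. So, unless
$\alpha$ is some $\CK^\A_q$, we may assume that its immediate subformulas are
in $\La_i$. Atoms were handled above and Boolean cases are immediate. The case
of $\K_i$ follows from (a), since some world lies on each member. For
$[x:=t]\beta$, choose a fresh $y$ with $y\approx t\in\Gamma$ and apply
\eqref{eq.sub} and the induction hypothesis for $\beta[y/x]$.

Now let $\alpha=\CK^\A_q$. Consider a step $s=(j,\vec x:=\vec a,\theta)$ of
$\A$ and any world $u$, lying on $\Gamma'$ in its $j$-block. Choose fresh
$\vec y$ with $\vec y\approx\vec a\in\Gamma'$ and put
$\theta'=\theta[\vec y/\vec x]$. By the induction hypothesis, the
$s$-successors of $u$ are exactly the worlds of this block on members
containing $\theta'$. Call these members the \textit{$s$-targets} of $u$. By
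\eqref{eq.sub} and (a), for every sentence $\chi$,
\begin{equation}\label{eq.step}
[s]\chi\in\Gamma'\iff\chi\text{ belongs to every $s$-target of }u.
\end{equation}

Suppose $\CK^\A_q\in\Gamma$. By \texttt{FIX} and \eqref{eq.step}, along any
path $(q_l,w_l)$ from $(q,w)$ the type of $w_l$ contains $\CK^\A_{q_l}$, and
hence $\lambda(q_l)$. By the induction hypothesis, $\CK^\A_q$ holds at $w$.

Suppose $\neg\CK^\A_q\in\Gamma$. If $\neg\lambda(q)\in\Gamma$ we are done.
Otherwise \texttt{FIX} and \eqref{eq.step} give a transition $(q,s_0,q_1)$ and
an $s_0$-target $\Gamma^1$ of $w$ whose type $\Delta_1$ contains
$\neg\CK^\A_{q_1}$. Take the sequence of Claim~\ref{cl.chain}. Assume that
$l<r$ and that we have reached an $s_{l-1}$-target $\Gamma^l$ of type
$\Delta_l$. Let $w_l$ be the new world placed on $\Gamma^l$ with tag
$\Delta_l\land\lr{s_l}\Delta_{l+1}$. By alternation, $s_l$ and $s_{l-1}$
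belong to different agents. So the block of $w_l$ for the agent of $s_l$ was
attached at $w_l$, and there $w_l$ lies on a member containing its tag. By
\eqref{eq.step}, $w_l$ has an $s_l$-target $\Gamma^{l+1}$ of type
$\Delta_{l+1}$. Finally let $w_r$ be any world on $\Gamma^r$. Then
$\lambda(q_r)$ fails at $w_r$, and the path $w,w_1,\dots,w_r$ refutes
$\CK^\A_q$.

This proves the claim, so $\phi_0$ holds at the first world.
\end{proof}

\begin{remark}
The logic is undecidable, since it contains the closed single-agent formulas
with assignments \cite{Fitting,CTW}. Indeed $\K_i[y:=a]$ is a quantifier over
the values of $a$ in a class, and one can say that a predicate is rigid on
these values. The same observation shows why alternation is needed. A loop
with the step $(i,x:=a,S(a,x))$ would let us say that every value reaches zero
by finitely many predecessor steps. We could then define $(\mathbb N,S)$ in the
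presence of arbitrary further predicates, and validity would be
$\Pi^1_1$-hard. Lemma~\ref{lem.machine} below shows why separation is needed.
\end{remark}

\section{Adding \textit{de re} updates}\label{sec.dyn}

\subsection{Language and semantics}

We let the arrows of an event model compare values at their two ends.

\begin{definition}[Arrow event model]
An \textit{arrow event model} $\F$ has a finite non-empty set $E$ of events, a
sentence $\Pre(e)$ for each event, and a step $s^i_{ef}$ of agent $i$ for all
$i\in\Ag$ and $e,f\in E$. The product $\M\otimes\F$ has as worlds the pairs
$(w,e)$ such that $\Pre(e)$ holds at $w$. Names and predicates are inherited
from $w$, and $(w,e)R_i(v,f)$ iff $w\to_{s^i_{ef}}v$ in $\M$. The formula
$[\F,e]\alpha$ holds at $w$ iff $\Pre(e)$ fails at $w$ or $\alpha$ holds at
$(w,e)$, under the same assignment.
\end{definition}

The \textit{dynamic separated language} adds the clause $[\F,e]\alpha$ to the
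simultaneous definition of the sets $\La_i$. Ordinary event models are the
special case in which every step is plain or empty.

\begin{example}[Private announcement of a value]\label{ex.private}
Agent 1 is told the value of $c$, and the others do not know whether this has
happened. Take events $e$ and $f$ with precondition $\top$. Let
$s^1_{ee}=(1,x:=c,x\approx c)$, let $s^1_{ef}$ and $s^1_{fe}$ be empty, and let
all other steps be plain. This update preserves epistemic models, so $\CK_G$
keeps its usual meaning after it. Dropping $f$ makes the occurrence of the
event public, while the value is still told only to agent 1.
\end{example}

\subsection{Axiomatization}

Suppose $\F$ and $\alpha$ contain no dynamic operators. Define $\alpha^e$ by
recursion. It leaves atoms unchanged and commutes with $\neg$, $\land$ and
$[x:=t]$. Further,
\[
(\K_i\alpha)^e=\bigwedge_{f\in E}[s^i_{ef}](\Pre(f)\to\alpha^f),
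\qquad
(\CK^\A_q)^e=\CK^{\A\otimes\F}_{(q,e)}.
\]
The network $\A\otimes\F$ has states $Q\times E$, and $(q,f)$ has the label
$\lambda(q)^f$. For each transition $(q,(i,\vec x:=\vec a,\theta),q')$ of $\A$
and all $f,g\in E$, with $s^i_{fg}=(i,\vec y:=\vec b,\eta)$, it has a
transition from $(q,f)$ to $(q',g)$ with the step
\[
(i,\ \vec x\vec y:=\vec a\vec b,\ \eta\land\Pre(g)\land\theta^g).
\]
In both clauses, the variables assigned by the steps of $\F$ are first renamed
to fresh ones. The new network is alternating. If $\alpha\in\La_i$, then
$\alpha^e\in\La_i$ and it has the same free variables.

\begin{lemma}\label{lem.red}
The formula $[\F,e]\alpha\lra(\Pre(e)\to\alpha^e)$ is valid over all Kripke
models.
\end{lemma}
\begin{proof}
We show by induction on $\alpha$ that, under any assignment, $\alpha$ holds at
a world $(w,e)$ of the product iff $\alpha^e$ holds at $w$. Atoms, connectives
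and assignments are immediate, since $(w,e)$ inherits its interpretation from
$w$. The clause for $\K_i$ restates the definition of the product. For a step
$s$ of $\A$, the induction hypothesis for $\theta$ shows that
$(w,f)\to_s(v,g)$ in the product iff the displayed step leads from $w$ to $v$
in $\M$. So the paths of $\A$ in the product correspond to the paths of
$\A\otimes\F$ in $\M$. Their final labels agree by the induction hypothesis.
\end{proof}

Let $\DSEP$ extend $\SEP$ by propositional reasoning in the dynamic language
and by the reduction axioms $\phi\lra\phi'$. Here $\phi'$ results from $\phi$
by replacing an innermost $[\F,e]\alpha$ with $\Pre(e)\to\alpha^e$.

\begin{theorem}\label{thm.dynamic}
A sentence of the dynamic separated language is valid over epistemic models
iff it is provable in $\DSEP$.
\end{theorem}
\begin{proof}
The reduction axioms are sound by Lemma~\ref{lem.red}. Each replacement removes
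one dynamic operator, so every sentence is provably equivalent to a static one.
Now apply Theorem~\ref{thm.static}.
\end{proof}

\subsection{Anchored updates}

We return to the updates of \cite{CTW}, without factual change. An epistemic
event model $\E$ has finitely many events, an equivalence relation $\sim_i$ for
each agent, and preconditions that may contain free variables. The product
$(\M\otimes\E)^\sigma$ consists of the pairs $(v,f)$ with
$\M,v,\sigma\vDash\Pre(f)$. We call $(v,f)$ a \textit{copy} of $v$. It inherits
its interpretation from $v$, and $(v,f)R_i(u,g)$ iff $vR_iu$ and $f\sim_ig$.
The operator $[\E,e]$ is interpreted by this product, and $[!\psi]$ is the case
of one event with precondition $\psi$.

\begin{definition}
A \textit{de re update} is a triple $U=(\vec x:=\vec c,\E,e)$, where $\vec c$
are names, $\E$ is an epistemic event model whose free variables are among
$\vec x$, and $e$ is an event. For closed $\phi$, put
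$[U]\phi=[\vec x:=\vec c][\E,e]\phi$. The update is \textit{anchored} in a
finite set $N$ of names if every precondition implies
$\bigvee_{a\in N}x\approx a$ for every $x$ in $\vec x$.
\end{definition}

Updates without variables are anchored, and so is $[x:=c][!x\approx c]$. The
two password scenarios of \cite{CTW} are anchored as well. The first has the
preconditions $x\approx c$ and $x\approx d$. The second has
$x\approx c\land y\approx d$ and $x\approx d\land y\approx c$.

\begin{proposition}\label{prop.anchored}
Let $U$ be anchored in $N$, with each precondition in some $\La_i$. Then one
can compute a pointed arrow event model $\F,e'$ such that
$[U]\phi\lra[\F,e']\phi$ is valid for all separated sentences $\phi$.
\end{proposition}
\begin{proof}
We may assume that $N$ contains $\vec c$. The events of $\F$ are the pairs
$(f,\vec a)$, where $f$ is an event of $\E$ and $\vec a$ is a tuple from $N$ of
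the same length as $\vec x$. The precondition of $(f,\vec a)$ is
$[\vec x:=\vec a]\Pre(f)$. The step of $i$ from $(f,\vec a)$ to $(g,\vec b)$ is
$(i,\vec x:=\vec a,\vec x\approx\vec b)$ if $f\sim_ig$, and is empty otherwise.
Put $e'=(e,\vec c)$.

Let $\sigma(\vec x)=\vec c(w)$. Then $e$ is executable at $w$ iff $e'$ is. Link
a world $(v,f)$ of $(\M\otimes\E)^\sigma$ to $(v,(f,\vec a))$ whenever
$\vec a(v)=\sigma(\vec x)$. If $(u,g)$ is an $R_i$-successor of the former,
anchoring gives $\vec b$ with $\vec b(u)=\sigma(\vec x)$, and $(u,(g,\vec b))$
is a successor of the latter. Conversely, a successor $(u,(g,\vec b))$ of the
latter has $\vec b(u)=\sigma(\vec x)$, so $(u,g)$ is a successor of the former.
Thus the link is a bisimulation, and it relates $(w,e)$ to $(w,e')$.
\end{proof}

\section{The boundary of axiomatizability}\label{sec.boundary}

From now on $\Ag$ contains two agents $1$ and $2$. We write $\CK$ for ordinary
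common knowledge among all agents, and $\hC$ for its dual.

\subsection{Language and main theorem}

\begin{definition}
For a set $\mathbf U$ of \textit{de re} updates, the language $\La(\mathbf U)$
is given by
\[
\phi::=a\approx b\mid P\vec a\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\mid
\Kv_ia\mid\CK\phi\mid[!\phi]\phi\mid[U]\phi,
\]
where $a,b,\vec a$ are names and $U\in\mathbf U$.

An update is \textit{Boolean} if its preconditions are Boolean combinations of
equalities and variable-free atoms. Updates $U$ and $V$ are \textit{equivalent
at} a variable-free Boolean formula $\kappa$ if
$\kappa\to([U]\phi\lra[V]\phi)$ is valid for every closed $\phi$ of the
language of \cite{CTW} extended with $\CK$. A Boolean update is \textit{tame}
if there are finitely many such $\kappa$, with valid disjunction, at each of
which it is equivalent to an anchored Boolean update.
\end{definition}

\begin{theorem}[Dichotomy]\label{thm.main}
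Let there be at least two agents, and let $\mathbf U$ be a decidable set of
Boolean \textit{de re} updates.
\begin{enumerate}
\item If all members of $\mathbf U$ are tame, every formula of $\La(\mathbf U)$
can be effectively translated into an equivalent separated sentence. Hence the
validities of $\La(\mathbf U)$ over epistemic models are recursively
enumerable.
\item If some member of $\mathbf U$ is not tame, the set of these validities is
$\Pi^1_1$-complete.
\end{enumerate}
Moreover, it is decidable whether a Boolean update is tame.
\end{theorem}

The lower bound uses just the one offending update. It is never renamed and
never nested inside itself.

\subsection{A finite test}\label{sec.test}

Fix a Boolean update $U$, and let $N$ be the set of its names. A
\textit{diagram} over variables $\vec x$ is a satisfiable conjunction of
literals that decides the predicate atoms of $U$ and the equalities between
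terms in $N\cup\vec x$, and makes the variables pairwise distinct. We identify
equivalent diagrams, so there are finitely many. Under an assignment that is
injective on $\vec x$, every world satisfies exactly one diagram.

For each diagram $\kappa$ over no variables we run the following procedure. It
maintains an update $V=(\vec x:=\vec c,\E,e)$ equivalent to $U$ at $\kappa$.
Initially $V=U$.

\medskip\noindent\textit{Step 1.} While $\kappa$ implies $c_l\approx c_{l'}$
for some $l\ne l'$, substitute $x_l$ for $x_{l'}$ and drop the latter. Then
$\kappa\land\vec x\approx\vec c$ determines a diagram $\tau_0$ over $\vec x$.
If $\tau_0$ refutes $\Pre(e)$, return the anchored update $[!\bot]$.

\medskip\noindent\textit{Step 2.} Delete the events whose preconditions are
false in every diagram over $\vec x$, and then the events not connected to $e$.
When $V$ is executed at a $\kappa$-world, this does not change the connected
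component of the actual world in the product.

\medskip\noindent\textit{Step 3.} Suppose every diagram that satisfies a
precondition equates each variable with a name. Conjoin the distinctness of
$\vec x$ to all preconditions and return the resulting anchored update.
Otherwise, after renumbering the variables, there are a diagram $\tau_*$ and an
event $g_*$ such that $\tau_*$ implies $\Pre(g_*)$ and equates $x_1$ with no
name.

\medskip\noindent\textit{Step 4.} We test whether $x_1$ matters. Take new names
$z_1,\dots,z_h$, where $h=|N|+|\vec x|$, and a new letter $p_\tau$ for each
diagram $\tau$. Choose maps $\nu_\tau:N\cup\vec x\to\{z_1,\dots,z_h\}$ with
$\nu_\tau(x_l)=z_l$ such that two terms have the same image iff $\tau$ equates
them. Let $\delta_\tau$ be the conjunction of all $a\approx\nu_\tau(a)$,
$a\in N$, and the predicate literals of $\tau$.

Let $\mathcal T$ be a model whose worlds are the diagrams, with all relations
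total and domain $\{0,\dots,h\}$. In it $z_l$ denotes $l$ everywhere, $p_\tau$
holds just at $\tau$, and $\delta_\tau$ holds at $\tau$. Let $\sigma^+(x_l)=l$
for all $l$, and let $\sigma^-$ differ from $\sigma^+$ only in that
$\sigma^-(x_1)=0$. Under $\sigma^+$ the world $\tau$ satisfies the diagram
$\tau$. Under $\sigma^-$ it satisfies the diagram $\tau^-$ obtained by making
$x_1$ different from all other terms. Note that $\tau_*^-=\tau_*$. Put
\[
G^+=(\mathcal T\otimes\E)^{\sigma^+},\qquad
G^-=(\mathcal T\otimes\E)^{\sigma^-}.
\]
Test whether $(\tau_0,e)$ in $G^+$ is bisimilar to a world of $G^-$. Such a
world must have the form $(\tau_0,f)$, because of the letters $p_\tau$. If
there is none, the procedure \textit{fails}.

Otherwise obtain $\E^-$ from $\E$ by replacing $x_1\approx x_1$ with $\top$ and
every other equality containing $x_1$ with $\bot$. Replace $\E,e$ by $\E^-,f$,
drop $x_1$, and return to Step~1. To see that this preserves equivalence at
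$\kappa$, let $w$ be a $\kappa$-world of $\M$, let $\sigma(\vec x)=\vec c(w)$,
and let $\tau(v)$ be the diagram of $v$ under $\sigma$. The pair $(v,g)$ is in
the product with $\E$ iff $(\tau(v),g)\in G^+$. It is in the product with
$\E^-$ iff $(\tau(v),g)\in G^-$. Link $(v,g)$ in the first product to $(v,g')$
in the second if $(\tau(v),g)$ and $(\tau(v),g')$ are bisimilar. A move to a
copy of $u$ induces a move to a copy of $\tau(u)$. The matching move also goes
to a copy of $\tau(u)$, and so yields a copy of $u$. Hence the link is a
bisimulation, and it relates $(w,e)$ to $(w,f)$.

\medskip
Each round removes a variable, so the procedure terminates. If it fails for no
$\kappa$, it has shown that $U$ is tame. If it fails, then the final update $V$
has the following two properties.
\begin{enumerate}
\item[(F1)] $G^+$ is connected. Indeed, by Step~2 the model $\E$ is connected
and every event occurs in $G^+$.
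\item[(F2)] Some formula $\gamma$, built from the letters $p_\tau$ by
connectives and the $\K_i$, is true at $(\tau_0,e)$ in $G^+$ and false
throughout $G^-$. This is the Hennessy--Milner property of finite models.
\end{enumerate}

\begin{example}
The denial $[x:=c][!x\not\approx d]$ fails the test at $c\not\approx d$. One
can take $\gamma=\K_1\neg p_\tau$ for any diagram $\tau$ containing
$x\approx d$.

Next consider $x:=c$ followed by two events, $e$ with precondition $x\approx c$
and $f$ with precondition $\top$, which only agent 1 can tell apart. This is a
natural attempt to model a private announcement in the framework of
\cite{CTW}. It fails the test with $\gamma=\K_1p_{\tau_0}$. By
Lemma~\ref{lem.hard} below it destroys axiomatizability, whereas the private
announcement of Example~\ref{ex.private} does not.
\end{example}

\subsection{Counting with one stored value}

A \textit{machine} has finitely many control states, counters $r$, and
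instructions $\iota=(\ell,\mathit{op},\ell')$. The operation concerns one
counter. It increments it, decrements it if it is positive, checks that it is
zero, or \textit{guesses} an arbitrary natural number as its new value. Runs
start in a state $\ell_0$ with all counters zero.

Having an infinite run is $\Sigma^1_1$-hard (cf.\ \cite{AP}). Given a primitive
recursive subtree of $\omega^{<\omega}$, a machine can repeatedly guess a
number, append it to a stored sequence, and block unless the sequence is in the
tree. It has an infinite run iff the tree has an infinite branch.

We represent a configuration by a class of $R_1$. Fix a name $k$ and call
$k(w)$ the \textit{key} of $w$. Use the control states as letters, together
with letters $b_r$, $\lout_\iota$, $\lin_\iota$, $\tp$, $\fin$ and $\nil$. The
value $n_r(A)$ of counter $r$ in a class $A$ is the number of keys of
$b_r$-worlds in $A$. Put
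\[
b_r^-=b_r\land\neg\tp,\qquad \cell=\bigvee_rb_r,\qquad
\hit=\cell\land x\approx k,
\]
and call the worlds satisfying $\cell$ \textit{cells}. For $\beta,\beta'$ among
the $b_r$ and $b_r^-$, and letters $\mu,\mu'$, put
\[
\mathit{Sub}_j(\beta,\mu,\mu',\beta')\ =\
\beta\to[x:=k]\K_1\bigl(\mu\to\K_j(\mu'\to\hK_1(\beta'\land\hit))\bigr).
\]
This formula holds everywhere iff, whenever a $\mu$-world in a class $A$ is
$R_j$-related to a $\mu'$-world in a class $A'$, every key of a $\beta$-world
in $A$ is the key of a $\beta'$-world in $A'$. Let $\Psi$ be the conjunction of
the following, for all $r,j,\ell,\iota$.
\begin{enumerate}
\item[(M1)] $b_r\to\hK_1(b_r\land\tp)$, and
$b_r\land\tp\to[x:=k]\K_1(b_r\to(\hit\lra\tp))$.
\item[(M2)] $\nil\to\K_1\neg\cell$, and $\mathit{Sub}_j(b_r^-,\fin,\fin,b_r)$,
and $\hK_1(\fin\land[!\fin]\hC\,\nil)$.
\item[(M3)] $\ell\to\bigvee_{\iota=(\ell,\mathit{op},\ell')}
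\hK_1(\lout_\iota\land\hK_2(\lin_\iota\land\ell'))$.
\item[(M4)] Unless $\iota$ guesses $r$, both
$\mathit{Sub}_2(\beta,\lout_\iota,\lin_\iota,\beta')$ and
$\mathit{Sub}_2(\beta',\lin_\iota,\lout_\iota,\beta)$. Here $(\beta,\beta')$ is
$(b_r,b_r^-)$ if $\iota$ increments $r$, is $(b_r^-,b_r)$ if $\iota$ decrements
$r$, and is $(b_r,b_r)$ otherwise.
\item[(M5)] $\lin_\iota\to\hK_1b_r$ if $\iota$ increments $r$;
$\lout_\iota\to\hK_1b_r$ if $\iota$ decrements $r$; and
$\lout_\iota\to\K_1\neg b_r$ if $\iota$ checks that $r$ is zero.
\end{enumerate}

\begin{lemma}\label{lem.machine}
The machine has an infinite run iff some epistemic model satisfies $\Psi$
everywhere and $\ell_0\land\nil$ somewhere. The model can be chosen connected,
with every cell alone in its class of $R_2$.
\end{lemma}
\begin{proof}
Take such a model. By (M1), if $n_r(A)>0$, then the keys of $b_r^-$-worlds in
$A$ are all but one of the keys of $b_r$-worlds in $A$. So by (M2), a step
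between $\fin$-worlds lowers each counter by at most one, and finitely many
such steps lead from any class to a class without cells. Hence every $n_r(A)$
is finite. Start in a class containing an $\ell_0\land\nil$-world, where all
counters are zero. Repeated use of (M3) gives an infinite sequence of classes,
control states and instructions. By (M4) and (M5) it is a run.

Conversely, take a run with states $\ell_t$, instructions $\iota_t$ and counter
values $n_{t,r}$, for $t\in\omega$. Form classes $A_{t,u}$ of $R_1$, for
$t,u\in\omega$. For each $r$, the class $A_{t,u}$ has one $b_r$-world for each
key $y$ with $1\le y\le n_{t,r}-u$, and the one with the largest key satisfies
$\tp$. Each class also has two $\fin$-worlds. The class $A_{t,0}$ has an
$\lout_{\iota_t}$-world and, if $t>0$, an $\lin_{\iota_{t-1}}$-world. All these
worlds are distinct, and those that are not cells have key $0$.

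Let $R_2$ pair the second $\fin$-world of $A_{t,u}$ with the first of
$A_{t,u+1}$, and the $\lout_{\iota_t}$-world of $A_{t,0}$ with the
$\lin_{\iota_t}$-world of $A_{t+1,0}$. The remaining classes of $R_2$, and all
classes of further agents, are singletons. Make $\ell_t$ true throughout
$A_{t,0}$, and $\nil$ true throughout the classes without cells. Letters are
false elsewhere. Then (M1)--(M5) hold everywhere, by the reading of
$\mathit{Sub}_j$ given above.
\end{proof}

In particular, the public announcement logic of \cite{CTW} with common
knowledge is $\Pi^1_1$-hard, already with one variable and one name.

\subsection{Recovering the assignment operator}

\begin{lemma}\label{lem.hard}
If the procedure of Section~\ref{sec.test} fails on $U$, then satisfiability
for $\La(\{U\})$ is $\Sigma^1_1$-hard.
\end{lemma}
\begin{proof}
We keep the notation of the failing round and put $k=z_1$. Given a machine,
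form $\Psi$ with new letters, and take one more new letter $\aux$. The idea is
to attach a copy of $\mathcal T$ to every cell. Executing $U$ in one copy
stores the key of its cell. Afterwards the copies with that key look like $G^+$
and all the others look like $G^-$.

Let $\mathit{WF}$ be the conjunction of the following.
\begin{enumerate}
\item[(W1)] $z_1,\dots,z_h$ are pairwise distinct, and $\Kv_iz_l$ for all $i$
and all $l\ge2$.
\item[(W2)] Exactly one $p_\tau$ holds; $p_\tau\to\delta_\tau$ for all $\tau$;
and $\neg\aux\to p_{\tau_*}$.
\item[(W3)] $\aux\to\Kv_ik\land\hK_i(\aux\land p_\tau)$ for all $i$ and $\tau$.
\item[(W4)] $\cell\to\hK_2\aux$.
\end{enumerate}

Let $\M$ be a connected epistemic model satisfying $\mathit{WF}$ everywhere,
and let $\M_0$ be its restriction to $\neg\aux$. By (W1), the names $z_l$ with
$l\ge2$ have constant values, which are not keys. For a key $o$, let $\sigma_o$
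send $x_1$ to $o$ and each other $x_l$ to the value of $z_l$. Put
$\M^o=(\M\otimes\E)^{\sigma_o}$.

By (W1) and (W2), under $\sigma_o$ a $p_\tau$-world satisfies the diagram
$\tau$ if its key is $o$, and $\tau^-$ otherwise. This has two consequences.
First, a $p_{\tau_0}$-world with key $o$ satisfies $\kappa$, so there $[U]$ may
be read as $[V]$, which is executable and produces $\M^o$. Second, since
$\tau_*^-=\tau_*$, the same events occur with all worlds of $\M_0$ in $\M^o$,
and $g_*$ is one of them.

\begin{claim}\label{cl.read}
The formula $\rd=\aux\land[!\aux]\hC\gamma$ holds at a world $(v,g)$ of $\M^o$
iff $v$ satisfies $\aux$ and has key $o$.
\end{claim}
Let $v$ satisfy $\aux$, and let $X$ be the connected component of $(v,g)$ in
the restriction of $\M^o$ to $\aux$. By (W3) all worlds of $X$ have the same
key. Send $(u,f)\in X$ to $(\tau,f)$, where $p_\tau$ holds at $u$. This maps
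$X$ into $G^+$ if the key is $o$, and into $G^-$ otherwise. The map preserves
the relations and the letters $p_\tau$, and by (W3) it satisfies the back
condition. So it preserves the truth value of $\gamma$. In the first case it is
onto, by (F1). The claim now follows from (F2).

\medskip
Let $\psi$ be built from $\hit$ and the letters of $\Psi$ by connectives and
the $\K_i$. Obtain $\psi^\circ$ by replacing $\hit$ with
$\cell\land\hK_2\rd$, and each $\K_i\chi$ with $\K_i(\neg\aux\to\chi^\circ)$.

\begin{claim}\label{cl.sim}
Let $v$ be a world of $\M_0$ and $(v,g)$ any copy of it in $\M^o$. Then
$\psi^\circ$ holds at $(v,g)$ iff $\psi$ holds at $v$ in $\M_0$ with $x$
assigned $o$.
\end{claim}
Use induction on $\psi$. For $\hit$, let $v$ be a cell. By (W3) and (W4), keys
are constant on its class of $R_2$, and this class contains a world $u$
satisfying $\aux\land p_{\tau_*}$. So $(u,g)$ exists and is an $R_2$-successor
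of $(v,g)$. By Claim~\ref{cl.read}, $\hK_2\rd$ holds at $(v,g)$ iff $k(v)=o$.
For $\K_i$, the successors of $(v,g)$ satisfying $\neg\aux$ are copies of
successors $u$ of $v$ in $\M_0$, and each such $u$ has the copy $(u,g)$ among
them. The other cases are immediate.

\medskip
By (F1), fix a path $(\tau_0,g_0),\dots,(\tau_m,g_m)$ in $G^+$ from
$(\tau_0,e)$ to $(\tau_*,g_*)$, whose $l$-th edge belongs to agent $i_l$. Put
$\Box\chi=\bigwedge_i\K_i(\aux\to\chi)$ and
\[
\mathit{Store}(\psi)=\K_2\Bigl(\aux\to\Box^m\bigl(p_{\tau_0}\to
[U]\,\Box^m\,\K_2(\cell\to\psi^\circ)\bigr)\Bigr).
\]

\begin{claim}\label{cl.store}
If a cell $v$ of $\M_0$ satisfies $\mathit{Store}(\psi)$ in $\M$, then it
satisfies $[x:=k]\psi$ in $\M_0$.
\end{claim}
Let $o=k(v)$. By (W3) and (W4), we can choose worlds $u_m,\dots,u_0$, in this
order, such that $vR_2u_m$, $u_lR_{i_l}u_{l-1}$, and $u_l$ satisfies
$\aux\land p_{\tau_l}$. All have key $o$. So
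$\Box^m\K_2(\cell\to\psi^\circ)$ holds at $(u_0,e)$ in $\M^o$. The pairs
$(u_l,g_l)$ form a path through $\aux$-worlds of $\M^o$, and
$(u_m,g_*)R_2(v,g_*)$. Hence $\psi^\circ$ holds at $(v,g_*)$, and
Claim~\ref{cl.sim} applies.

\medskip
Each conjunct of $\Psi$ is either variable-free or has the form
$\beta\to[x:=k]\psi$, with $\psi$ as above and $\beta$ a Boolean formula
implying $\cell$. Obtain $\Psi^U$ by prefixing $[!\neg\aux]$ to the former and
replacing the latter with $\beta\to\mathit{Store}(\psi)$. Put
\[
\Phi=\ell_0\land\nil\land\neg\aux\land
\CK\bigl(\mathit{WF}\land(\neg\aux\to\Psi^U)\bigr).
\]
This formula belongs to $\La(\{U\})$ and is computable from the machine.

If $\Phi$ is satisfiable, it holds in a connected model $\M$. By
Claim~\ref{cl.store}, $\Psi$ holds throughout $\M_0$. By
Lemma~\ref{lem.machine} the machine has an infinite run.

Conversely, given an infinite run, take the model $\M_0$ of
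Lemma~\ref{lem.machine} and make $p_{\tau_*}$ true throughout it. For each cell
$v$, add a set $T_v$ of new worlds with key $k(v)$, one for each diagram
$\tau$, at which the only true new letters are $\aux$ and $p_\tau$. Make
$T_v\cup\{v\}$ a class of $R_2$, and $T_v$ a class of every other agent.
Interpret $z_2,\dots,z_h$ by distinct new objects. At each $p_\tau$-world,
interpret the symbols of $U$ so that $\delta_\tau$ holds, which is possible
because $\tau$ is satisfiable.

The resulting model $\M$ is connected and satisfies $\mathit{WF}$ everywhere.
At a cell $v$ with key $o$, the formula $\mathit{Store}(\psi)$ executes $U$
only at $p_{\tau_0}$-worlds of $T_v$, and it requires $\psi^\circ$ only at
copies of $v$ in $\M^o$. By Claim~\ref{cl.sim}, it therefore holds whenever
$[x:=k]\psi$ holds at $v$ in $\M_0$. So $\Phi$ is satisfied in $\M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
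Suppose that witnesses of tameness are given for the updates in a formula.
Replace each $[U]\phi$ by the corresponding case distinction of anchored
updates. Then translate from the inside out, using $\CK_\Ag$ for $\CK$, and
Proposition~\ref{prop.anchored} and Lemma~\ref{lem.red} for announcements and
updates. Products with epistemic event models are epistemic, so each
replacement preserves equivalence. The result is a separated sentence. By
Theorem~\ref{thm.static}, $\La(\{U\})$ has recursively enumerable validities
for every tame $U$.

By Lemma~\ref{lem.hard}, the procedure therefore cannot fail on a tame update.
So it decides tameness and computes witnesses. This proves part~1, the lower
bound in part~2, and the last statement.

For the upper bound, a product update consists of finitely many definable
copies of the model, and $\CK$ is a countable conjunction. So each formula
translates into $L_{\omega_1\omega}$, and it has a countable model if it has
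any model. Truth in a countable model is uniformly hyperarithmetical in the
model. Hence satisfiability is $\Sigma^1_1$.
\end{proof}

\subsection{Announcing a property of an object}

Another motivating update of \cite{CTW} is $[x:=a][!Px]$. It is neither Boolean
in our sense nor anchored. It can still be handled, because it becomes anchored
once we supply spare names.

\begin{proposition}
Let $\mathbf U$ be a decidable set consisting of tame Boolean updates and of
updates $[x:=a][!Px]$ with $P$ unary. Then the validities of $\La(\mathbf U)$
are recursively enumerable.
\end{proposition}
\begin{proof}
Let $\phi$ contain $n$ occurrences of updates of the second kind. Let $N$
consist of the names of $\phi$ and new names $d_1,\dots,d_n$. Obtain $\phi'$ by
replacing each announced $Px$ with $Px\land\bigvee_{b\in N}x\approx b$. The new
updates are anchored, so $\phi'$ translates into a separated sentence as above.
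It suffices to show that $\phi$ and $\phi'$ are equisatisfiable.

Given a model of $\phi'$, shrink each unary predicate at each world to the
values of $N$ there. This does not affect $\phi'$, and it makes the added
conjuncts redundant. So $\phi$ holds.

Conversely, for a model $\M$ and a set $S$ of at most $n$ objects, define
$\M[S]$ as follows. Its worlds are the pairs $(v,\vec o)$, with
$\vec o\in D^n$, such that each element of $S$ occurs in $\vec o$ or is the
value at $v$ of a name of $\phi$. The names $\vec d$ denote $\vec o$.
Everything else, including the relations, is inherited from $v$.

We show by induction on subformulas $\psi$ of $\phi$ that $\psi$ holds at $v$
in $\M$ iff $\psi'$ holds at $(v,\vec o)$ in $\M[S]$, provided $\psi$ has at
most $n-|S|$ occurrences of the second kind. Every $v$ occurs in some pair,
which gives the cases of $\K_i$, $\Kv_i$ and $\CK$. Boolean updates commute
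with the construction, and so do public announcements, by the induction
hypothesis. Finally, if announcing $Px$ of the object $o$ turns $\M$ into
$\M'$, then the modified announcement turns $\M[S]$ into $\M'[S\cup\{o\}]$. The
two are executable together, since $a$ names $o$ at the actual world. Taking
$S=\emptyset$ completes the proof.
\end{proof}

\section{Future directions}\label{sec.future}

We have axiomatized common knowledge together with public and private
announcements of values, and found the exact limit of axiomatizability among
Boolean \textit{de re} updates with S5 event models. Several questions remain.
\begin{itemize}
\item Is there a dichotomy when preconditions apply predicates to stored
values, or contain modalities? The last proposition shows that anchoring in the
given names is not the right criterion there.
\item What is the criterion for event models that are not S5? Our lower bound
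uses symmetry to return along the path by which a value was stored.
\item Can distributed knowledge and the events of \cite{BS25,BS26} be added to
the separated logic? Our construction glues classes at single worlds, whereas
distributed knowledge can force larger intersections.
\end{itemize}

\end{document}
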